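\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\bar\theta}
\newcommand{\sift}{\textsc{Sift}}

\title{Reinforcement Learning with Dirichlet Priors\\ Below the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Independent Dirichlet priors are the usual model of unknown dynamics in Bayesian reinforcement learning. For such priors, Tarbouriech, Lattimore and O'Donoghue proved that their algorithm VAPOR has Bayes regret $\widetilde O(L\sqrt{SAT})$ over $T$ steps, with $S$ states, $A$ actions and horizon $L$. Other algorithms now attain the minimax rate $\sqrt{LSAT}$, which has served as the target for this problem. We show that the optimal rate is smaller. With $\nu$-sub-Gaussian reward noise, the worst-case Bayes regret under the assumptions of VAPOR is
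\[
\Theta\Big(\sqrt{SAT\,\big(\nu^2+L/\log A\big)}\Big)
\]
as soon as the number of episodes exceeds $SA$ by a polylogarithmic factor. Only universal constants are hidden. The upper bound holds uniformly over the Dirichlet parameters, for an algorithm that performs one backward induction per episode. We also prove that VAPOR, Thompson sampling, and exact inference of state-action optimality all fail to attain this rate.
\end{abstract}

\section{Introduction}

An agent in an unknown environment must decide how much reward to give up in order to learn. In Bayesian reinforcement learning (RL) it bases this decision on a prior, and it is judged by its regret averaged over that prior. For tabular problems the standard choice is an independent Dirichlet distribution for each transition vector. Posterior sampling \cite{osband17}, randomized value functions \cite{osband19}, K-learning \cite{klearning} and VAPOR \cite{vapor} have all been analyzed under this model.

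The main theorem of \cite{vapor} bounds the Bayes regret of VAPOR by $\widetilde O(L\sqrt{SAT})$ for every such prior. This is a factor $\sqrt L$ above the minimax lower bound $\Omega(\sqrt{LSAT})$ \cite{domingues}. That lower bound is matched up to logarithms by optimistic algorithms \cite{azar,zhang24} and by posterior sampling \cite{goo}, and up to constants for large $T$ by Zamir et al.\ \cite{zamir}. Its proof, however, hides one good action among many identical ones. A Dirichlet prior does not produce such instances: when the best action is hard to identify, several others are nearly as good.

We turn this observation into \textbf{the optimal form of the regret theorem of \cite{vapor}}.
\begin{itemize}
\item We show that under a Dirichlet prior an agent may overlook a good state-action pair with substantial probability and still be stochastically optimistic (Section~\ref{sec:opt}).
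\item We use this to design an algorithm, \sift, whose leading regret term is $O(\sqrt{SAT(\nu^2+L/\log A)})$ (Section~\ref{sec:alg}). For constant $\nu$ this is below the minimax lower bound by a factor $\sqrt{\min\{L,\log A\}}$.
\item We prove a matching lower bound. We also prove that over the same priors the worst-case Bayes regret is $\Omega(\sqrt{LSAT})$ for Thompson sampling and $\Omega(L\sqrt{SAT})$ for VAPOR, so a better analysis of those algorithms cannot give our result (Section~\ref{sec:lower}).
\end{itemize}

\section{Preliminaries}

We use the setting of \cite{vapor}. A Markov decision process (MDP) $\mathcal M$ has $L$ layers containing $S$ states \emph{in total}, $A\ge2$ actions, and an initial distribution $\rho$ on the first layer. We write $x=(s,a)$ for a state-action pair and $D=SA$ for the number of pairs. Playing $x$ in layer $l$ yields a reward with mean $r_x$ and, independently, a state of layer $l+1$ drawn from $P_x$. Layer $L+1$ is one terminal state of value zero.

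For a distribution $p$ and a function $V$, we write $pV$ for the mean and $\Var_p(V)$ for the variance. An operator attached to $x$ only sees the restriction of its argument to the next layer. The optimal values and policy are $V^\star,Q^\star,\pi^\star$, and $\Delta_x=V^\star(s)-Q^\star(x)$ is the gap of $x$.

The MDP is drawn from a known prior $\phi$. An algorithm that plays $\pi^1,\dots,\pi^N$ in $N$ episodes, so that $T=NL$, has Bayes regret
\[
\BR_\phi(\mathrm{alg},T)=\E\sum_{t=1}^N\rho\big(V^\star-V^{\pi^t}\big).
\]

\begin{assumption}\label{a1}
Mean rewards lie in $[0,1]$, and the reward noise is $\nu$-sub-Gaussian.
\end{assumption}

\begin{assumption}\label{a2}
Under $\phi$ the vectors $P_x$ are independent of each other and of the reward distributions. Each $P_x$ is Dirichlet with parameter $m_x\bar P_x$, where $\bar P_x$ is a probability vector and $m_x\ge1$.
\end{assumption}

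These are the assumptions of \cite[Theorem~2]{vapor}, except that we allow correlated reward priors. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $y^+=\max\{y,0\}$.

\subsection{Previous Regret Bounds}

Table~\ref{tab} lists the closest results in our notation. The bounds of \cite{zhang24,goo,zamir} hold for all priors, so they cannot be improved below $\sqrt{LSAT}$. We know of no earlier bound that goes below this rate uniformly over Dirichlet priors.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Leading term & Additive term\\
\midrule
VAPOR \cite{vapor} & $L\sqrt{SAT}\,\iota$ & none\\
MVP \cite{zhang24} & $\sqrt{LSAT}\,\iota^{5/2}$ & none\\
Posterior sampling \cite{goo} & $\sqrt{LSAT}\,\iota$ & $S^2A\iota^2$\\
MORE-UCBVI \cite{zamir} & $\sqrt{LSAT}$ & $LS^2A\iota^2$\\
\midrule
\sift{} (Theorem~\ref{thm:upper}) & $\sqrt{LSAT/\log A}$ & $LSA\iota^3$\\
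Lower bound (Theorem~\ref{thm:lower}) & $\sqrt{LSAT/\log A}$ & \\
\bottomrule
\end{tabular}
\caption{Bayes regret under Assumptions~\ref{a1} and~\ref{a2} with known rewards, up to constants. Here $\iota=2\log(2SAN)$. The rows from \cite{zhang24,goo,zamir} assume layers of equal size.}
\label{tab}
\end{table}

\section{Optimism That May Overlook Good Actions}\label{sec:opt}

Following \cite{osband17,osband19}, write $X\ge_{SO}Y$ if $\E\varphi(X)\ge\E\varphi(Y)$ for every convex nondecreasing $\varphi$. For bounded variables it suffices to check $\varphi(y)=(y-w)^+$ for all real $w$.

Fix a function $V$ with values in $[0,1]$, let $P\sim\mathrm{Dirichlet}(m\bar P)$, and set
\begin{equation}\label{eq:local}
\theta=PV,\qquad \bt=\bar PV,\qquad v=\Var_P(V),\qquad \bar v=\Var_{\bar P}(V).
\end{equation}
We start from a one-dimensional form of the Stein identity for the Dirichlet distribution (see \cite{gan}).

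\begin{lemma}\label{lem:stein}
If $g$ is a primitive of a bounded measurable function $g'$, then
$m\,\E[(\theta-\bt)g(\theta)]=\E[v\,g'(\theta)]$.
\end{lemma}

The next lemma is the key step. It concerns an estimate that equals the truth $\theta$ on an event $\Ec$ and falls back to the prior mean otherwise. A small variance bonus compensates for the failures, even if success becomes \emph{less} likely as $\theta$ grows.

\begin{lemma}\label{lem:overlook}
Let $B>0$, $z=m(\theta-\bt)^+/B$ and $\varrho=1/(1+2z)$. Suppose that an event $\Ec$ and a bounded random variable $Z\ge0$ satisfy
\[
\Pb(\Ec\mid P)\ge\varrho,\qquad \E[Z\mid P]\le v/B,\qquad \E[Z\one_\Ec\mid P]\le\varrho v/B .
\]
Then $\ \theta\one_\Ec+\bt\one_{\Ec^c}+3v/B-Z\ \ge_{SO}\ \theta$.
\end{lemma}

\subsection{Instructive Example}

The following calculation is only for intuition. Take a bandit with $n$ rounds and $A$ arms, whose means are independent Beta variables with a small standard deviation $\sigma$. The best arm exceeds a typical one by $d\approx\sigma\sqrt{\log A}$, but it exceeds the runner-up by only about $d/\log A$.

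Rejecting a typical arm costs regret of order $1/d$. An agent that tests a random fraction $\varrho\le1/2$ of the arms therefore pays about
\[
\frac{\varrho A}{d}+\frac{nd\,\log(1/\varrho)}{\log A}.
\]
For the best $\varrho$ this is $O(\sqrt{An/\log A})$ whenever $d\le\sqrt{A\log A/n}$. For larger $d$, testing every arm is affordable. Thompson sampling keeps looking for the very best arm, and it pays $\sqrt{An}$ when $d\approx\sqrt{A/n}$.

In an MDP we cannot simply discard actions. Their priors differ, and their merit depends on later values that are still being learned. Lemma~\ref{lem:overlook} gives a substitute that can be applied at each pair separately.

\section{An Algorithm with Random Exploration Budgets}\label{sec:alg}

In this section and in its proofs all rewards are divided by $L$, so that values lie in $[0,1]$.

\subsection{The Index}

Let $c_0$ be a small and $c_1$ a large universal constant, both fixed in Appendix~\ref{app:proofs}. Set $\tau_0=2^{11}$ and
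\[
\iota=2\log(2DN),\qquad k=\max\{1,c_0\log A\},\qquad b=\max\big\{\tau_0,\sqrt{N/(Dk)}\big\},\qquad B=kb .
\]
The set of \emph{temperatures} is $\Tc=\{B,B/2,B/4,\dots\}\cap[\tau_0,B]$. Before the first episode, each pair receives a \emph{budget} $\beta_x=b/u_x$, where the $u_x$ are independent and uniform on $(0,1)$.

The observations of each pair are split into consecutive batches of sizes $1,2,4,\dots$. Let $\Nc$ be the set of powers of two in $[1,N]$. For $n\in\Nc$, let $\hat r_{x,n}$ and $\hat P_{x,n}$ be the empirical reward and transition vector of the batch of size $n$. Define
\[
\mathcal U_\tau(p,m,\ell;V)=pV+\frac{8\Var_p(V)}{\tau}+\frac{\tau\ell}{m},
\qquad
\ell_\gamma(\tau)=\begin{cases}4\log(8\gamma/\tau)&\text{if }\tau\le\gamma,\\-\infty&\text{otherwise.}\end{cases}
\]
We form three estimates of $P_xV$:
\begin{align*}
\mathrm{safe}_\tau&=\mathcal U_\tau\big(\hat P_{x,n},n,\ell_B(\tau);V\big),\\
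\mathrm{cheap}_\tau&=\mathcal U_\tau\big(\hat P_{x,n},n,\ell_{\beta_x}(\tau);V\big),\\
\mathrm{prior}_\tau&=\mathcal U_\tau\big(\bar P_x,m_x,k;V\big)\ \text{ if }n\le m_x,\qquad +\infty\ \text{ otherwise.}
\end{align*}
The transition index and the reward index are
\begin{align}
I_{x,n}(V)&=\mathrm{clip}_{[0,\max V]}\Big(\frac{c_1\iota}{n}+\min_{\tau\in\Tc}\min\big\{\mathrm{safe}_\tau,\ \max\{\mathrm{prior}_\tau,\mathrm{cheap}_\tau\}\big\}\Big),\label{eq:index}\\
\tilde r_{x,n}&=\mathrm{clip}_{[0,1/L]}\Big(\hat r_{x,n}+\frac{2\nu}{L}\sqrt{\tfrac1n\big(\log\tfrac{T}{Dn}\big)^+}\Big).\nonumber
\end{align}
For an unvisited pair we use $I_{x,0}(V)=\max V$ and $\tilde r_{x,0}=1/L$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1: \sift.} For episodes $t=1,\dots,N$:
\begin{enumerate}
\item Let $n_t(x)$ be the size of the last completed batch of $x$, or $0$ if there is none.
\item Going backward through the layers, compute
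\[
Q^t(x)=\tilde r_{x,n_t(x)}+I_{x,n_t(x)}(V^t),\qquad V^t(s)=\max_aQ^t(s,a).
\]
\item Play a policy that is greedy for $Q^t$.
\end{enumerate}}}
\end{center}

\subsection{Bayesian Regret Analysis}

The agent may stop visiting a pair just when its index is lowest. We therefore prove optimism for $\kappa_x(V)=\min_{n\in\Nc}I_{x,n}(V)$, where the minimum includes batches that are never observed.

\begin{lemma}\label{lem:index}
Each map $I_{x,n}$ is nondecreasing on functions with values in $[0,1]$. For every fixed such $V$ and every convex, nondecreasing, $1$-Lipschitz $\varphi$,
\[
\E\varphi(\kappa_x(V))\ge\E\varphi(P_xV)-3/N .
\]
\end{lemma}

This local property passes through the Bellman recursion.

\begin{lemma}\label{lem:optimism}
It holds that $\ \sum_{t=1}^N\E\,\rho(V^\star-V^t)\le C\big(D+\frac\nu L\sqrt{DT}\big)$.
\end{lemma}

It remains to bound the cost of this optimism. Let $\xi^t(x)=Q^t(x)-r_x-P_xV^t$. Write $\langle f\rangle=\E\sum_{t,l}f^t(x^t_l)$, where $x^t_l$ is the pair played in layer $l$ of episode $t$.

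\begin{lemma}\label{lem:cost}
It holds that
\[
\langle\xi^+\rangle\le\frac14\langle\Delta\rangle+\frac1{32}\big\langle\Var_{P_x}(V^t-V^\star)\big\rangle+\frac{33}{B}\big\langle\Var_{P_x}(V^\star)\big\rangle
+C\Big(Db+D\iota^3+\frac\nu L\sqrt{DT}\Big).
\]
\end{lemma}

The first three terms are controlled by the regret itself and by the law of total variance. In the original units we obtain our main result.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $N\ge1$,
\[
\BR_\phi(\text{\sift},T)\le C\sqrt{SAT\Big(\nu^2+\frac{L}{\log A}\Big)}+C\,LSA\log^3(2SAN).
\]
The first term dominates when $N\ge CSA\log^7(2SA)$.
\end{theorem}

If $N$ is unknown, restarting with doubled horizons preserves the order of the first term and adds one logarithm to the second.

\subsection{Interpretation of \sift}

The estimate $\mathrm{safe}$ is a variance-aware MOSS index \cite{moss,zamir}. Used alone, it costs up to $B$ per pair and loses $1/B$ per episode, and $DB+N/B$ is never smaller than the minimax rate $\sqrt{DN}$. The outer minimum in \eqref{eq:index} lets a pair rise far above its prior mean only if the estimate with the smaller random budget agrees. By Lemma~\ref{lem:overlook}, the loss per episode is still $O(1/B)$. Most actions are rejected at an average cost of only $b$, so the trade-off becomes $Db+N/(kb)$.

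\section{Lower Bounds}\label{sec:lower}

By an \emph{instance} we mean a division of the $S$ states into $L$ layers, an initial distribution, and a prior that satisfies Assumptions~\ref{a1} and~\ref{a2}.

\begin{theorem}\label{thm:lower}
Let $L\ge2$, $S\ge4L$ and $N\ge CSA(\nu^2+\log A)$. There is an instance on which every algorithm has
\[
\BR_\phi(\mathrm{alg},T)\ge c\sqrt{SAT\big(\nu^2+L/\log A\big)}.
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the worst-case Bayes regret up to a universal constant. For the next statement, $\mathrm{alg}_\Gamma$ denotes the idealized algorithm of \cite{vapor}, which acts according to the exact posterior probability that the optimal policy visits each pair.

\begin{proposition}\label{prop:sep}
Let $L\ge2$.
\begin{enumerate}
\item[(i)] If $S\ge4L$ and $N\ge CSA\log A$, there is an instance on which Thompson sampling and $\mathrm{alg}_\Gamma$ both have Bayes regret at least $c\sqrt{LSAT}$.
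\item[(ii)] If $S=L$ and $N\ge L^2A$, there is an instance on which VAPOR has Bayes regret at least $cL\sqrt{SAT}$.
\end{enumerate}
\end{proposition}

\section{Connections}

\paragraph{VAPOR and stochastic optimism.}
The form of $\mathcal U_\tau$, with a temperature optimized at each pair, follows \cite{vapor,klearning}. Propagating the order $\ge_{SO}$ through Bellman operators is due to \cite{osband17,osband19}. Those works dominate the whole posterior by a Gaussian. We instead dominate the prior by the lowest value that the index can ever take.

\paragraph{Minimax algorithms.}
Our proof borrows several tools. Zamir et al.\ \cite{zamir} introduced variance-aware MOSS bonuses for MDPs, and they and Lee and Oh \cite{leeoh} allow controlled failures of optimism. Monotone variance bonuses come from \cite{mvp}, and subtracting part of the gap from a bonus comes from \cite{clip}. Doubling batches and the union bound over their profiles come from Zhang et al.\ \cite{zhang24}. Bounding the variance of a value difference by Bellman errors is also known, see \cite{goo}. The ingredients that take us below the minimax rate are Lemma~\ref{lem:overlook}, the random budgets, and the analysis of their cost.

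\paragraph{Bandits with many arms.}
Ignoring arms when good substitutes exist is a familiar idea in many-armed bandits \cite{berry,bayati} and in satisficing \cite{satisficing}. Lemma~\ref{lem:overlook} makes it available in MDPs with arbitrary, unequal Dirichlet parameters.

\section{Conclusion}

Under the assumptions of VAPOR, unknown dynamics cost $\sqrt{LSAT/\log A}$ in the worst case. This is less than the minimax rate, and it is less than what exact inference of the optimal policy achieves. In particular, when $A\ge2^L$ and the reward noise is of constant order, learning the dynamics is no more expensive than learning the rewards. Appendix~\ref{app:lim} discusses the limitations of the result.

\appendix

\section{Assumptions and Limitations}\label{app:lim}

As in \cite{vapor}, Dirichlet parameters are nonnegative. A zero parameter means that the corresponding transition has probability zero, and our lower bounds use such entries.

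The improvement concerns the order of the regret. We have not optimized the constants, and the value of $c_0$ given by the proof is very small. The guarantee requires a correctly specified transition prior, which is unavoidable for a bound below the minimax rate. Finally, we do not determine the exact logarithmic factors when $N$ is between $SA$ and $SA\log^7(2SA)$.

\section{Proofs}\label{app:proofs}

Given $\mathcal M$, we draw $2N$ independent observations for each pair in advance and reveal one at each visit. This does not change the law of the interaction, and it defines all batches with sizes in $\Nc$. Note that $|\Nc|\le\iota$, $k\le\iota$, $e^{-\iota}\le1/(4N^2)$ and $\log(8B)\le C\iota$.

We use two standard facts about $P\sim\mathrm{Dirichlet}(m\bar P)$. First, $P=G/|G|$, where the $G_i\sim\mathrm{Gamma}(m\bar P_i)$ are independent and their sum $|G|$ is independent of $P$. Second, the variance of $Pf$ is $\Var_{\bar P}(f)/(m+1)$.

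\subsection{Concentration Tools}

\begin{lemma}\label{lem:conc}
Fix a distribution $p$. Let $q$ be either the empirical distribution of $m$ draws from $p$ or a $\mathrm{Dirichlet}(mp)$ vector.
\begin{enumerate}
\item[(i)] If $pf=0$ and $|f|\le1/2$, then $\E e^{m\,qf}\le e^{m\,p(f^2)}$.
\item[(ii)] For each $f$ with $|f|\le1$ there is a function $Y(f)\ge0$ of $q$ with $\E e^{Y(f)}\le5$ such that, for both orderings $(p_1,p_2)$ of $(p,q)$,
\[
|(q-p)f|\le\tfrac1{64}\Var_{p_1}(f)+CY(f)/m,\qquad \Var_{p_2}(f)\le2\Var_{p_1}(f)+CY(f)/m .
\]
\item[(iii)] Let $V$ take values in $[0,1]$ and let $v=\Var_p(V)$. For either sign, put $X=\pm(q-p)V-2\iota/m$ and $\tilde X=X\one\{X\le2\sqrt{v\iota/m}\}$. Then $\Pb(X\ne\tilde X)\le e^{-\iota}$, and $\Pb(\tilde X>d)\le e^{-md^2/(4v)}$ for all $d>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the empirical case use $e^y\le1+y+y^2$. In the Dirichlet case, Jensen's inequality over $|G|$ gives $\E e^{m\,qf}\le\E e^{\sum_iG_if_i}=\prod_i(1-f_i)^{-mp_i}$. Then use $-\log(1-y)\le y+y^2$. Both scalar inequalities hold for $|y|\le1/2$.

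(ii) Let $h=f-pf$, $v=p(h^2)$ and $\eta=2^{-7}$. Define
\[
Y=m\max\big\{0,\ \pm\eta\,qh-\eta^2v,\ \pm\eta\,(q(h^2)-v)-4\eta^2v\big\}.
\]
Since $|h|\le2$ and $p(h^4)\le4v$, part (i) gives $\E e^Y\le5$. By definition $|qh|\le\eta v+Y/(\eta m)$. Using $(qh)^2\le2|qh|$ we also get $|\Var_q(f)-v|\le6\eta v+3Y/(\eta m)$. These two bounds imply the claims.

(iii) Part (i) and Chernoff's method give $\Pb\big(\pm(q-p)V>2\sqrt{vu/m}+2u/m\big)\le e^{-u}$. Take $u=\iota$ for the first claim. For the second, the probability is zero unless $u=md^2/(4v)$ is less than $\iota$, and then we take this $u$.
\end{proof}

\begin{lemma}\label{lem:reward}
Let $\underline r_x=\min_{n\in\Nc}\tilde r_{x,n}$ and $\varepsilon=\frac\nu L\sqrt{D/T}$. Then
\[
\E[(r_x-\underline r_x)^+\mid\mathcal M]\le C\varepsilon,\qquad \big\langle(\tilde r_{x,n_t(x)}-r_x)^+\big\rangle\le D+CT\varepsilon .
\]
\end{lemma}

\begin{proof}
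We may assume $\nu>0$. Put $\sigma=\nu/L$ and $n_0=T/D$, so that $\varepsilon=\sigma/\sqrt{n_0}$. Clipping does not increase either error. For $d\ge0$, the sub-Gaussian tail gives
\[
\E\big[(\pm(\hat r_{x,n}-r_x)-d)^+\mid\mathcal M\big]\le2\sigma n^{-1/2}e^{-nd^2/(2\sigma^2)}.
\]
Taking $d$ equal to the bonus bounds the first quantity by $\sum_{n\in\Nc}2\sigma n^{-1/2}\min\{1,(n/n_0)^2\}\le C\varepsilon$.

For the second quantity, first visits contribute at most $D$. Subtract $\varepsilon$ at every other step, at a total cost of $T\varepsilon$. A batch of size $n$ is used for at most $2n$ visits, so each pair then contributes at most
\[
C\sigma\sum_{n\le n_0}\sqrt{n\log(en_0/n)}+C\sigma\sum_{n>n_0}\sqrt n\,e^{-n/(2n_0)}\le C\sigma\sqrt{n_0},
\]
where the sums are over $\Nc$. Finally, $D\sigma\sqrt{n_0}=T\varepsilon$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stein}}

Suppose first that $g'$ is continuous. Integration by parts for the Gamma density gives
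\[
\E[(G_i-m\bar P_i)g(\theta)]=\E[G_i\,\partial_{G_i}g(\theta)]=\E[P_i(V_i-\theta)g'(\theta)].
\]
Multiply by $V_i-\bt$ and sum over $i$. The left side becomes $\E[|G|(\theta-\bt)g(\theta)]=m\E[(\theta-\bt)g(\theta)]$, and the right side becomes $\E[vg'(\theta)]$. Both sides are integrals of $g'$ against finite measures on $[0,1]$, so the identity extends to bounded measurable $g'$. \qed

\subsection{Proof of Lemma~\ref{lem:overlook}}

Let $W=\theta\one_\Ec+\bt\one_{\Ec^c}+3v/B-Z$. We use $(W-w)^+\ge(W-w)\one_F$, which holds for any event $F$.

For $w\ge\bt$, take $F=\Ec\cap\{\theta>w\}$. The hypotheses give
\[
\E(W-w)^+\ge\E[\varrho\,(\theta-w)^+]+\frac2B\E[v\varrho\one\{\theta>w\}].
\]
View $\varrho$ as a nonincreasing function of $\theta$, and let $g(y)=\int_w^{\max\{y,w\}}\varrho(y')\,dy'$. Then $g(\theta)\ge\varrho\,(\theta-w)^+$. By Lemma~\ref{lem:stein}, the last term above equals $\E[2z\,g(\theta)]$. The right side is therefore at least $\E[(1+2z)\varrho\,(\theta-w)^+]=\E(\theta-w)^+$.

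For $w<\bt$, take $F=\{\theta>w\}$. Since $1-\varrho\le2z$,
\[
\E(W-w)^+\ge\E(\theta-w)^+-\E[2z(\theta-\bt)^+]+\frac2B\E[v\one\{\theta>\bt\}].
\]
The last two terms cancel, by Lemma~\ref{lem:stein} with $g(y)=(y-\bt)^+$. \qed

\subsection{Proof of Lemma~\ref{lem:index}}

The derivative of $\mathcal U_\tau$ in $V(s')$ is $p(s')\big(1+16(V(s')-pV)/\tau\big)$, which is nonnegative. Minima, maxima and the clipping preserve monotonicity. This proves the first claim.

Now drop the subscript $x$ and use the notation \eqref{eq:local}. Let $X_n=\theta-\hat P_nV-2\iota/n$, and let $\tilde X_n$ be its truncation from Lemma~\ref{lem:conc}(iii). For $\tau\le\gamma$ put $d^\gamma_{\tau,n}=v/\tau+\tau\ell_\gamma(\tau)/n$. With $z$ and $\varrho$ as in Lemma~\ref{lem:overlook}, define
\begin{align*}
Z&=\max_{\tau\in\Tc,\,n\in\Nc}(\tilde X_n-d^B_{\tau,n})^+,\\
\Ec&=\{\beta\ge bz\}\cap\big\{\tilde X_n\le d^\beta_{\tau,n}\ \text{for all $n\in\Nc$ and all $\tau\in\Tc$ with $\tau\le bz$}\big\}.
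\end{align*}

\paragraph{The hypotheses of Lemma~\ref{lem:overlook} hold.}
Condition on $P$. If $v=0$, every $\tilde X_n$ is negative and the two bounds in \eqref{eq:tails} below are trivial. Otherwise write $y=nv/\tau^2$, $\ell=\ell_\gamma(\tau)\ge2$ and $d=d^\gamma_{\tau,n}$. Then
\[
\frac{nd^2}{4v}=\frac{(y+\ell)^2}{4y}\ge\frac\ell2+\frac y4+\frac1y .
\]
We have $e^{-\ell/2}=\tau^2/(64\gamma^2)$. Since $y$ doubles with $n$, also $\sum_ne^{-y/4-1/y}\le\sum_n\min\{y,4/y\}\le8$. Moreover,
\[
\int_d^\infty e^{-nu^2/(4v)}du\le\frac{2v}{nd}\,e^{-nd^2/(4v)}\le\frac v\tau\,e^{-nd^2/(4v)}.
\]
Lemma~\ref{lem:conc}(iii) therefore gives
\begin{equation}\label{eq:tails}
\sum_n\Pb(\tilde X_n>d^\gamma_{\tau,n}\mid P)\le\frac{\tau^2}{8\gamma^2},\qquad
\sum_n\E[(\tilde X_n-d^\gamma_{\tau,n})^+\mid P]\le\frac{v\tau}{8\gamma^2}.
\end{equation}
Summing the second bound over $\Tc$ with $\gamma=B$ gives $\E[Z\mid P]\le v/(4B)$.

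The budget is independent of $P$ and of the samples, and $\Pb(\beta\ge bz\mid P)=\min\{1,1/z\}\le3\varrho$. Hence $\E[Z\one_\Ec\mid P]\le\varrho v/B$. Because $\beta\ge b$, on $\{\beta\ge bz\}$ the first bound in \eqref{eq:tails} sums over $\tau\le bz$ to at most $(bz)^2/(6\beta^2)\le\min\{1,z\}/6$. Thus
\[
\Pb(\Ec\mid P)\ge\min\{1,1/z\}\big(1-\min\{1,z\}/6\big)\ge\varrho .
\]
Lemma~\ref{lem:overlook} now shows that $W=\theta\one_\Ec+\bt\one_{\Ec^c}+3v/B-Z$ satisfies $W\ge_{SO}\theta$.

\paragraph{The index dominates $W$.}
Apply Lemma~\ref{lem:conc}(ii) to $V$, for each batch and for the Dirichlet draw of $P$. Let $\mathcal G$ be the event that all the resulting variables $Y(V)$ are at most $\iota$ and that $X_n=\tilde X_n$ for all $n$. Then $\Pb(\mathcal G^c)\le(6|\Nc|+5)e^{-\iota}\le3/N$.

On $\mathcal G$ we have $8\Var_p(V)/\tau\ge v/\tau+3v/B-C\iota/n$ for $p=\hat P_n$, and also for $p=\bar P$ when $n\le m$. Fix $c_1=C+2$ with this $C$. Then
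\begin{align*}
\mathrm{safe}_\tau+c_1\iota/n&\ge\theta+3v/B-Z,\\
\mathrm{cheap}_\tau+c_1\iota/n&\ge\theta+3v/B-(\tilde X_n-d^\beta_{\tau,n})\qquad\text{if }\tau\le\beta,\\
\mathrm{prior}_\tau+c_1\iota/n&\ge\bt+3v/B+k\tau/m .
\end{align*}
On $\Ec$, the second bound is at least $\theta+3v/B$ for $\tau\le bz$. For $\tau>bz$ the third bound is at least $\theta+3v/B$, because $kbz/m=(\theta-\bt)^+$. On $\Ec^c$ we have $z>0$, so $\bt<\theta$, and the third bound is at least $\bt+3v/B$. In all cases the argument of the clipping in \eqref{eq:index} is at least $W$.

Finally, $v\le P\big((\max V-V)^2\big)\le\max V-\theta$, so $W\le\theta+3v/B\le\max V$. Hence $\kappa(V)\ge W$ on $\mathcal G$, and $\kappa(V)\ge0\ge W-1$ always. The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:optimism}}

Define $U$ by the backward recursion $U(s)=\max_a\{\underline r_x+\kappa_x(U)\}$. Monotonicity and backward induction give $V^t\ge U$ for all $t$. Let $U'$ be the optimal value function for the rewards $\underline r$ and the true transitions. Evaluating $\pi^\star$ with these rewards and using Lemma~\ref{lem:reward} gives $\E\rho U'\ge\E\rho V^\star-CL\varepsilon$.

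We pass from the recursion for $U'$ to the one for $U$ by replacing the map $V\mapsto P_xV$ with $\kappa_x$. We do this one pair at a time, starting from the last layer. When replacing $x$, condition on all reward distributions and reward samples, and on the transitions, samples and budgets of all other pairs. By Assumption~\ref{a2}, this does not change the joint law of $P_x$, its transition samples and $\beta_x$.

After conditioning, the argument of the map at $x$ is fixed. The initial value is a fixed function of the output of that map. This function is convex, nondecreasing and $1$-Lipschitz, because all earlier layers still use true transitions. By Lemma~\ref{lem:index}, the replacement lowers the expected initial value by at most $3/N$.

Thus $\E\rho V^t\ge\E\rho V^\star-CL\varepsilon-3D/N$. Summing over $t$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cost}}

\paragraph{Overview.}
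Step 1 replaces $V^t$ by $V^\star$ inside the index. Step 2 bounds the cost of an estimate with a given budget. Steps 3 and 4 treat diffuse and concentrated priors, and Step 5 shows that few actions fall outside these cases. Throughout, $\theta,\bt,v,\bar v$ are as in \eqref{eq:local} with $P=P_x$ and $V=V^\star$, and $m=m_x$.

\paragraph{Step 1: reduction to $V^\star$.}
Let $E^t=V^t-V^\star$. For $n\in\Nc$, apply Lemma~\ref{lem:conc}(ii) to $(p,q)=(P_x,\hat P_{x,n})$, and let $Y_{x,n}$ be the maximum of $Y(f)$ over $f\in\{V^\star,E^1,\dots,E^N\}$. Define $Y_{x,0}$ in the same way from $(p,q)=(\bar P_x,P_x)$. We claim that
\begin{equation}\label{eq:profile}
\E\sum_x\sum_{n\in\{0\}\cup\Nc}Y_{x,n}\le CD\iota^2 .
\end{equation}

The argument follows \cite{zhang24}. A \emph{profile} assigns an element of $\{0\}\cup\Nc$ to every pair, and it determines a value function through Algorithm 1. The profiles $n_t$ are nondecreasing in $t$, so they lie on a maximal chain of the product order. With $J=D|\Nc|$, there are at most $D^J$ maximal chains, each containing $J+1$ profiles.

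Fix a chain. Define $Y'_{x,n}$ like $Y_{x,n}$, but using the value functions of all profiles on this chain. Reveal all reward distributions, reward samples and budgets. Then go backward through the layers, and for each pair reveal $P_x$ followed by its batches. The at most $J+2$ test functions at $x$ are determined before the layer of $x$ is reached. So each $e^{Y'_{x,n}}$ has conditional expectation at most $5(J+2)$ when it is revealed, and
\[
\E\exp\Big(\sum_{x,n}Y'_{x,n}\Big)\le(5(J+2))^{J+D}.
\]
Summing over chains and applying Jensen's inequality bounds the left side of \eqref{eq:profile} by $J\log D+(J+D)\log(5(J+2))$. This proves the claim.

Now put $H_n=\big((\hat P_{x,n}-P_x)V^\star-2\iota/n\big)^+$ and define
\[
e^\gamma_\tau=H_n+\frac{32v}\tau+\frac{\tau\ell_\gamma(\tau)}n,\qquad
e^{\mathrm{pr}}_\tau=\bt-\theta+\frac{32v}\tau+\frac{k\tau}m,\qquad
\psi_{x,n}=\min_{\tau\in\Tc}\min\big\{e^B_\tau,\max\{e^{\mathrm{pr}}_\tau,e^{\beta_x}_\tau\}\big\},
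\]
with $e^{\mathrm{pr}}_\tau=+\infty$ when $n>m$. In each of the three estimates, use $\Var_p(V^t)\le2\Var_p(V^\star)+2\Var_p(E^t)$ and then Lemma~\ref{lem:conc}(ii). For the prior estimate also use $1/m\le1/n$. Since $\frac1{64}+\frac{32}{\tau_0}=\frac1{32}$, we obtain
\[
\big(I_{x,n}(V^t)-P_xV^t\big)^+\le\psi_{x,n}^++\tfrac1{32}\Var_{P_x}(E^t)+C(\iota+Y_{x,n}+Y_{x,0})/n .
\]
A batch of size $n$ is used for at most $2n$ visits. By \eqref{eq:profile}, the last term therefore contributes at most $CD\iota^3$ to $\langle\xi^+\rangle$. First visits contribute $O(D)$, and Lemma~\ref{lem:reward} handles the rewards. Define
\[
K_x=\sum_{n\in\Nc}n\Big(\psi_{x,n}-\frac{\Delta_x}4-\frac{33v}B-\frac1N\Big)^+ .
\]
Since $T/N=L\le D$, it remains to prove that for every state $s$,
\begin{equation}\label{eq:goal}
\sum_a\E K_{(s,a)}\le CA(b+\iota^3).
\end{equation}

\paragraph{Step 2: the cost of a budget.}
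For $\tau_1\in\Tc$ and $\gamma\ge\tau_1$, let
\[
\Psi(\tau_1,\gamma)=\sum_{n\in\Nc}n\Big(\min_{\tau\in\Tc,\ \tau\le\tau_1}e^\gamma_\tau-\frac{33v}{\tau_1}\Big)^+ .
\]
We show that
\begin{equation}\label{eq:psi}
\E[\Psi(\tau_1,\gamma)\mid\mathcal M]\le C\sqrt{\tau_1\gamma}+C\iota\log(8\gamma).
\end{equation}
Integrating Lemma~\ref{lem:conc}(iii) gives, for $d\ge0$,
\begin{equation}\label{eq:H}
n\,\E[(H_n-d)^+\mid\mathcal M]\le2\sqrt{nv}\,e^{-nd^2/(4v)}+ne^{-\iota},
\end{equation}
where the first term is zero if $v=0$. Take $d=v/(2\tau_1)$ and put $y=nv/\tau_1^2$. The sum of \eqref{eq:H} over $n$ is at most $\sum_n2\tau_1\sqrt y\,e^{-y/16}+1\le C\tau_1$.

What is left of the $n$th term of $\Psi$ is at most
\[
\Big(\min_{\tau\le\tau_1}\big\{32nv/\tau+\tau\ell_\gamma(\tau)\big\}-32.5\,nv/\tau_1\Big)^+ .
\]
For $y\ge1$, take $\tau=\tau_1$. The term vanishes if $y\ge2\ell_\gamma(\tau_1)$, and the other terms with $y\ge1$ sum to at most $C\tau_1\ell_\gamma(\tau_1)^2$. For $y<1$, take the smallest $\tau\in\Tc$ with $\tau\ge\sqrt{nv}$, which bounds the term by $C\tau\ell_\gamma(\tau)$. The smallest temperature is less than $2\tau_0$ and is used at most $\iota$ times. Every other temperature is used at most twice. Since $\ell_\gamma(\tau)^2\le C\sqrt{\gamma/\tau}$, summing a geometric series proves \eqref{eq:psi}.

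In particular, $K_x\le\Psi(B,B)$ gives the crude bound
\begin{equation}\label{eq:crude}
\E[K_x\mid\mathcal M]\le C(B+\iota^2).
\end{equation}

From now on, fix $s$ and condition on the reward distributions and on the transitions of all later layers. Then $V^\star$ is fixed on the next layer, and the vectors $P_{(s,a)}$ are still independent and Dirichlet. For each action put
\[
\tau_*=\sqrt{m\bar v/k},\qquad \delta=\sqrt{k\bar v/m},\qquad\text{so that}\qquad \delta\tau_*=\bar v\quad\text{and}\quad k\tau_*/m=\delta .
\]
Call the action \emph{diffuse} if $\tau_*<C_1$ and \emph{concentrated} otherwise. The universal constant $C_1\ge2\tau_0$ is chosen in Step 5.

\paragraph{Step 3: diffuse actions.}
Let $\tau_1$ be the smallest temperature with $33v/\tau_1\le\Delta_x/4+33v/B+1/N$. Then $K_x\le\Psi(\tau_1,B)$, and minimality gives
\[
\tau_1\le2\tau_0+\frac{264\,v}{\Delta_x+1/N}.
\]
Let $w=\max_{a'\ne a}Q^\star(s,a')-r_x$, which is independent of $P_x$. If $a\ne\pi^\star(s)$, then $\Delta_x=|w-\theta|$.

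Given $w$, apply Lemma~\ref{lem:stein} with $g'(y)=1/(|w-y|+1/N)$ and $g(\bt)=0$. On $[0,1]$ we have $|g|\le2\log(1+N)\le\iota$. Therefore
\[
\E\frac{v}{|w-\theta|+1/N}\le\iota\,m\,\E|\theta-\bt|\le\iota\sqrt{m\bar v}\le C_1\iota\sqrt k .
\]
Now use \eqref{eq:psi} together with $\sqrt{\tau_1B}\le b+k\tau_1$. This gives
\begin{equation}\label{eq:diffuse}
\E\big[K_x\one\{a\ne\pi^\star(s)\}\big]\le C(b+\iota^3).
\end{equation}

\paragraph{Step 4: concentrated actions in the typical case.}
Call a concentrated action \emph{typical} if
\begin{equation}\label{eq:typical}
|\theta-\bt|\le\delta,\qquad v\le2\bar v,\qquad V^\star(s)\ge r_x+\bt+601\delta .
\end{equation}
This event is determined by $\mathcal M$. We show that on it
\begin{equation}\label{eq:cheap}
\E[K_x\mid\mathcal M]\le C(b+\iota^2).
\end{equation}
Let $\tau_1$ be the largest temperature not exceeding $\tau_*$. Then $\tau_1\ge\min\{B,\tau_*/2\}$, so $v/\tau_1\le4\delta+v/B$. Also $\Delta_x\ge600\delta$. Hence
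\[
K_x\le\sum_{n\in\Nc}n\big(\psi_{x,n}-18\delta-33v/\tau_1\big)^+ .
\]
If $\tau_1\le B/k^2$, then $K_x\le\Psi(\tau_1,B)$ and $\sqrt{\tau_1B}\le b$, so \eqref{eq:cheap} follows from \eqref{eq:psi}. Assume now that $\tau_1>B/k^2$, and split the sum at $n=m$.

For $n\le m$ and $\tau\le\tau_1$ we have $e^{\mathrm{pr}}_\tau\le2\delta+32v/\tau$. If $\beta_x<\tau_1$, then $\psi_{x,n}\le e^{\mathrm{pr}}_{\tau_1}$ and these terms vanish. If $\beta_x\ge\tau_1$, then $\max\{e^{\mathrm{pr}}_\tau,e^{\beta_x}_\tau\}\le2\delta+e^{\beta_x}_\tau$, so these terms sum to at most $\Psi(\tau_1,\beta_x)$. The budget is independent of everything else, and
\[
\E\big[\sqrt{\tau_1\beta_x}\,\one\{\beta_x\ge\tau_1\}\big]\le\sqrt{\tau_1b}\int_0^{b/\tau_1}\frac{du}{\sqrt u}=2b,\qquad \E\log(8\beta_x)\le C\iota .
\]
By \eqref{eq:psi}, the terms with $n\le m$ contribute at most $C(b+\iota^2)$.

For $n>m$ we use $e^B_{\tau_1}$. Since $\ell_B(\tau_1)\le4\log(8k^2)\le9k$, we have $\tau_1\ell_B(\tau_1)/n\le9\delta$. So the $n$th term is at most $n(H_n-d)^+$ with $d=\delta+v/\tau_1$. With $y=nv/\tau_1^2$,
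\[
\frac{nd^2}{4v}\ge\frac{n\delta}{2\tau_1}+\frac y4\ge\frac k2+\frac y4 .
\]
By \eqref{eq:H}, these terms contribute at most $C\tau_1e^{-k/2}+1\le Cb$. This proves \eqref{eq:cheap}.

\paragraph{Step 5: few concentrated actions are atypical.}
By Chebyshev's inequality, the first condition in \eqref{eq:typical} fails with probability at most $1/k$. For the second, $v$ is at most $P_x\big((V^\star-\bt)^2\big)$, which has mean $\bar v$ and variance at most $\bar v/m$. So this condition fails with probability at most $1/(m\bar v)\le1/k$.

For the third condition we need the anti-concentration bound
\begin{equation}\label{eq:anti}
\Pb(\theta\ge\bt+601\delta)\ge e^{-C_2k},
\end{equation}
where $C_2$ is universal. Let $d=601\delta$, which is at most $1$ because $\delta\le1/\tau_*$. Let $f=V^\star-\bt-d$, so that $|f|\le2$. The event in \eqref{eq:anti} is $\{\sum_iG_if_i\ge0\}$.

Put $j=\lceil64\cdot601^2k\rceil$ and $m'=m/j$. The sum $\sum_iG_if_i$ has the law of a sum of $j$ independent copies of $W=\sum_iG'_if_i$, where $G'_i\sim\mathrm{Gamma}(m'\bar P_i)$. The variable $W$ has mean $-m'd$, variance $\sigma^2=m'\bar P(f^2)\ge m'\bar v$, and fourth cumulant $6m'\bar P(f^4)\le24\sigma^2$. The choice of $j$ gives $m'd\le\sigma/8$. Since $\sigma^2\ge k\tau_*^2/j$, we can fix $C_1$ so large that $\sigma^2\ge24$.

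Then $W_0=W-\E W$ satisfies $\E W_0^4\le4\sigma^4$, and H\"older's inequality gives $\E|W_0|\ge\sigma/2$. By Cauchy--Schwarz,
\[
\sigma/4\le\E W_0^+\le\sigma/8+\sigma\sqrt{\Pb(W_0\ge\sigma/8)} .
\]
Thus $\Pb(W\ge0)\ge1/64$. All $j$ copies are nonnegative with probability at least $64^{-j}$, which proves \eqref{eq:anti}.

Order the concentrated actions by decreasing value of the threshold $r_x+\bt+601\delta$. If the third condition fails for the $i$th action, then each of the first $i$ actions has $Q^\star$ below its own threshold. These events are independent. The expected number of such failures is therefore at most $\sum_{i\ge1}(1-e^{-C_2k})^i\le e^{C_2k}$.

Fix $c_0=1/(C_2+1)$. Then $ke^{C_2k}\le e^{k/c_0}\le CA$, so the expected number of atypical concentrated actions is at most $CA/k$. Apply \eqref{eq:crude} to these actions and to $\pi^\star(s)$. Since $k\le A$, they contribute at most $C(B+\iota^2)A/k\le CA(b+\iota^2)$. All other actions are covered by \eqref{eq:diffuse} or \eqref{eq:cheap}. This proves \eqref{eq:goal}, and with it the lemma. \qed

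\subsection{Proof of Theorem~\ref{thm:upper}}

The rescaled Bayes regret is $R=\langle\Delta\rangle$. Let $\Xi=\langle\xi^+\rangle$, and let $\Omega$ be the right side of Lemma~\ref{lem:optimism}. At a played pair,
\[
E^t(s)-P_xE^t=\xi^t(x)-\Delta_x .
\]
Summing along trajectories gives $\langle\Delta-\xi\rangle=\sum_t\E\rho(V^\star-V^t)\le\Omega$. It follows that
\[
R\le\Xi+\Omega,\qquad \langle|\xi-\Delta|\rangle=2\langle(\xi-\Delta)^+\rangle+\langle\Delta-\xi\rangle\le2\Xi+\Omega .
\]

Let $f$ be determined by $\mathcal M$ and by what the agent knows before an episode. Suppose that $|f|\le1$ and that $f$ vanishes at the terminal state. Along that episode,
\[
\E\sum_l\Var_{P_{x_l}}(f)\le\E\sum_l\big(f(s_l)^2-(P_{x_l}f)^2\big)\le2\,\E\sum_l|f(s_l)-P_{x_l}f| .
\]
Taking $f=E^t$ gives $\langle\Var_{P_x}(E^t)\rangle\le4\Xi+2\Omega$. For $f=V^\star$ the differences $V^\star(s)-P_xV^\star$ are nonnegative and telescope in expectation, so $\langle\Var_{P_x}(V^\star)\rangle\le2N$. Lemma~\ref{lem:cost} now yields
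\[
\Xi\le\frac38\,\Xi+C\Big(\Omega+\frac NB+Db+D\iota^3+\frac\nu L\sqrt{DT}\Big).
\]
By the choice of $b$, we have $N/B+Db\le2\sqrt{DN/k}+\tau_0D$. Hence
\[
R\le C\Big(\sqrt{DN/k}+\frac\nu L\sqrt{DT}+D\iota^3\Big).
\]
Multiplying by $L$ and using $k\ge c_0\log A$ gives the bound. The first term dominates when $N\ge D\iota^6\log A$, which holds for $N\ge CD\log^7(2D)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first apply the usual change of measure to a bandit with $n$ rounds and i.i.d.\ means $\theta_1,\dots,\theta_A$. Let $n_a$ be the number of pulls of arm $a$.

\begin{lemma}\label{lem:two}
Suppose there are sets $\mathcal L,\mathcal H$ of prior probability at least $c$ and $c/A$, and for each $a$ an event $O_a$ of probability at least $c$ that depends only on the other means. Suppose that on $O_a$:
\begin{itemize}
\item if $\theta_a\in\mathcal L$, then arm $a$ has gap at least $cd$;
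\item if $\theta_a\in\mathcal H$, then every other arm has gap at least $h>0$.
\end{itemize}
If the divergence of one pull from any mean in $\mathcal L$ to any mean in $\mathcal H$ is at most $\chi$, then every algorithm has Bayes regret at least $c'\min\{Adn,\ Ad/\chi,\ nh\}$, where $c'>0$ depends only on $c$.
\end{lemma}

\begin{proof}
Fix $a$ and fix the other means in $O_a$. Let $\E_0$ and $\E_1$ correspond to a value of $\theta_a$ in $\mathcal L$ and in $\mathcal H$. Suppose that $\E_0n_a\le\min\{n,1/\chi\}/8$. Then $\Pb_0(n_a>n/2)\le1/4$, and by Pinsker's inequality the two laws are within $1/4$ in total variation. So $\E_1(n-n_a)\ge n/4$. In all cases,
\[
d\,\E_0n_a+\frac hA\,\E_1(n-n_a)\ge\frac18\min\Big\{dn,\ \frac d\chi,\ \frac{nh}A\Big\}.
\]
Average this over the prior conditioned on $O_a$, $\mathcal L$ and $\mathcal H$, and sum over $a$. The sum of the first terms is at most a constant times the Bayes regret, by the gap decomposition. So is the sum of the second terms, because the events $O_a\cap\{\theta_a\in\mathcal H\}$ are disjoint.
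\end{proof}

In both applications below, $\Pb(O_a)=(1-\frac1{2A})^{A-1}-(1-\frac1A)^{A-1}\ge\frac1{2e}$.

\paragraph{Beta arms.}
Take Bernoulli arms with $\mathrm{Beta}(m,m)$ means. Put
\[
\sigma=m^{-1/2},\qquad d=\sigma\sqrt{\log(4A)},\qquad h=1/(md),
\]
and assume $d\le1/16$. Note that $h\le\sigma\le d$. The density at $1/2+y$ is $c_m(1-4y^2)^{m-1}$, with $c\sqrt m\le c_m\le C\sqrt m$. For $|y|\le2d$ it is at least $c\sqrt m\,e^{-Cmy^2}$, and its logarithmic derivative is at most $C/h$ in absolute value. Lemma~\ref{lem:conc}(i) gives $\Pb(\theta_a>1/2+d)\le e^{-2md^2}\le1/(4A)$.

Let $u'$ and $u$ be the points with upper tail probabilities $1/A$ and $1/(2A)$. Then $1/2\le u'\le u\le1/2+d$. Define
\[
O_a=\Big\{\max_{a'\ne a}\theta_{a'}\in[u',u]\Big\},\qquad
\mathcal L=\big[\tfrac12-2\sigma,\ \tfrac12-\sigma\big],\qquad
\mathcal H=\big[u+h,\ \tfrac12+2d\big].
\]
The set $\mathcal L$ has probability at least $c$. The set $\mathcal H$ contains the shift by $h$ of $[u,1/2+d]$, an interval of probability at least $1/(4A)$. So $\mathcal H$ has probability at least $c/A$.

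Let $g=u'+\sigma-1/2\ge\sigma$. Then $1/A\ge\Pb(\theta_a\in[u',u'+\sigma])\ge ce^{-Cmg^2}$. Together with $mg^2\ge1$, this gives
\begin{equation}\label{eq:gap}
u'+\sigma-\tfrac12\ge cd .
\end{equation}
Lemma~\ref{lem:two} therefore applies with $\chi=70d^2$. Choose $m=n/A$, which is allowed when $n\ge256A\log(4A)$. The Bayes regret is then at least $cA/d=c\sqrt{An/\log(4A)}$.

\paragraph{Unknown transitions.}
Place $S_1=S-2(L-1)\ge S/2$ states in the first layer, with $\rho$ uniform. Every later layer has a good state with reward $1$ and a bad state with reward $0$. Good states lead to good states and bad states to bad states. Each first-layer pair has reward $0$ and reaches the good state with an independent $\mathrm{Beta}(m,m)$ probability. This is a valid instance.

Each first-layer state is a Beta bandit whose regret is multiplied by $L-1$. The initial states and the randomness at other states are independent of this bandit, so they act as internal randomization of the learner. With probability at least $1/2$ the state is visited at least $n=\lfloor N/S_1\rfloor$ times. The Bayes regret is therefore at least
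\[
cS_1L\sqrt{An/\log(4A)}\ge c\sqrt{LSAT/\log A}.
\]

\paragraph{Unknown rewards.}
Let $\nu>0$. Take $S_0=\lfloor S/L\rfloor$ parallel deterministic chains, start in a uniformly random chain, and leave any remaining states unreachable. Put $n=\lfloor N/S_0\rfloor$ and $d=\nu\sqrt{A/n}\le1$. The mean rewards are independent and equal $d$, $d/2$ and $0$ with probabilities $\frac1{2A}$, $\frac1{2A}$ and $1-\frac1A$. The noise is Gaussian with variance $\nu^2$.

At each of the $S_0L$ states, Lemma~\ref{lem:two} applies with
\[
\mathcal L=\{0\},\qquad \mathcal H=\{d\},\qquad O_a=\Big\{\max_{a'\ne a}\theta_{a'}=d/2\Big\},\qquad h=d/2,\qquad \chi=\frac A{2n}.
\]
The Bayes regret is at least $cS_0L\,nd\ge c\nu\sqrt{SAT}$. The harder of the two instances proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sep}}

\paragraph{Part (i).}
If $A$ is below a universal constant, the claim follows from the instance with unknown transitions above. For larger $A$, use the same instance but choose $m$ so that $d^2=\epsilon A/n$, where $\epsilon\le1/256$ is a small universal constant. At each first-layer state both algorithms reduce to Thompson sampling for the Beta bandit. It suffices to show that this algorithm has Bayes regret at least $cnd$ over $n$ rounds.

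By symmetry $\E n_a=n/A$. So conditionally on $O_a\cap\{\theta_a\in\mathcal L\}$, the mean of $n_a$ is at most $Cn/A=C\epsilon/d^2$. Under this conditioning, $n_a>m$ has probability at most $C\epsilon$. Moving $\theta_a$ to $\mathcal H$ changes this probability by at most $C\sqrt\epsilon$, by the inequalities of Pinsker and Jensen. Fix $\epsilon$ so that
\[
\Pb(n_a\le m\mid O_a,\ \theta_a\in\mathcal H)\ge1/2 .
\]
Let $a^\star$ be the best arm. Summing over $a$ shows that, with probability at least $c$, both $\theta_{a^\star}\ge u'$ and $n_{a^\star}\le m$.

Fix a round and let $\mu(a)$ be the current posterior mean of arm $a$. Given the history, the played arm has the same law as $a^\star$. The expected regret in this round is therefore
\[
\E\big[\theta_{a^\star}-\mu(a^\star)\big]=\E\,\frac{2m(\theta_{a^\star}-1/2)-M_j}{2m+j},
\]
where $j$ is the number of earlier pulls of $a^\star$ and $M_j$ is the sum of its first $j$ centered observations. Doob's inequality on the blocks $2^im\le2m+j<2^{i+1}m$ gives $\E\sup_j|M_j|/(2m+j)\le C\sigma$. Also $\E(1/2-\theta_{a^\star})^+\le\sigma$.

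By \eqref{eq:gap}, the expected regret in each round is at least $cd-C\sigma$. Since $d=\sigma\sqrt{\log(4A)}$, this is at least $cd/2$ for large $A$. The total in the MDP is at least $cS_1L\sqrt{An}\ge c\sqrt{LSAT}$.

\paragraph{Part (ii).}
Take one state per layer, with $m_x=1$. Action $1$ has the known reward $\Delta=\frac L4\sqrt{A/N}\le1$, and all other actions have the known reward $0$. The program of \cite[Algorithm~1]{vapor} separates over layers. In layer $l$ it maximizes
\[
\Delta\lambda_1+\sum_a\hat\sigma_a\,g(\lambda_a),\qquad g(\lambda)=\lambda\sqrt{2\log(1/\lambda)},
\]
over distributions $\lambda$ on actions. Here $\hat\sigma_a\ge(L-l)/\sqrt{1+n_a}$, where $n_a$ is the current visit count.

Let $l\le L/2$. In every episode some $a\ne1$ has $1+n_a\le3N/A$, and hence $\hat\sigma_a>\Delta$. Suppose that $\lambda_1\ge3/4$. Then $g'(\lambda_1)<0$ and $g'(\lambda_a)\ge g'(1/4)>1$, so moving mass from action $1$ to action $a$ increases the objective. The maximizer must therefore have $\lambda_1<3/4$. The regret is at least
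\[
\lfloor L/2\rfloor\,N\Delta/4\ge cL^2\sqrt{AN}=cL\sqrt{SAT}. \qquad\qed
\]

\end{document}
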